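# Estimating Regression Errors without Labels: Minimax Rates for Monotone, Conditionally Independent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the mean squared errors of $k$ regression models can be estimated from $n$ unlabeled examples when the marginal distribution of the response is known. We assume that responses and predictions lie in $[0,1]$, that the predictions are conditionally independent given the response, and that each mean prediction is nondecreasing in the response. The noise is otherwise arbitrary and may differ between predictors. For $n\ge\max(3,k^6)$ and an atomless marginal, the minimax error, averaged over the predictors, is of order $\varepsilon=(k\min(k,\log n))^{-1/2}$. If the average mean prediction has slope at least $\gamma>0$, the same estimator has error $O(\varepsilon^2/\gamma)$. This rate is optimal in $n$ and $k$ when the marginal has a density bounded above and below and $\gamma$ is small enough. In both cases no fixed number of predictors permits consistent estimation.

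**Keywords:** unsupervised risk estimation, regression, minimax lower bounds, latent variable models

## 1. Introduction

The quality of a regression model $f$ is usually measured by its risk

$$R(f)=\mathsf E\,(f(x)-y)^2 .$$

Donmez, Lebanon and Balasubramanian (2010) showed that the risks of predictors $f_1,\dots,f_k$ can sometimes be estimated without observing $y$, provided that the marginal $p(y)$ is known. Their collaborative framework describes each predictor by a noise operator, which takes $y$ to a random prediction, and lets the operators act independently. The framework admits arbitrary operators. Its guarantees for regression, however, concern linear predictors with Gaussian noise and one unknown parameter each.

A black box need not have such a simple form. It may saturate or round its output, and its noise may change with the response. We therefore ask how much survives when no parametric form is imposed.

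Some assumption must tie the predictions to the response. If $y$ is uniform on $[0,1]$, an ensemble that always outputs $y$ is indistinguishable from one that always outputs $1-y$, yet their risks are $0$ and $1/3$. We work with bounded variables and assume that a larger response never makes a prediction smaller on average.

The following table summarizes the resulting minimax errors for $n\ge\max(3,k^6)$. The upper bounds hold for every marginal on $[0,1]$. The lower bounds need the conditions of Proposition 2, which cover the uniform marginal with any fixed $\gamma<1$.

| Assumption on the mean predictions | $\log n\le k$ | $\log n\ge k$ |
|---|---|---|
| nondecreasing | $1/\sqrt{k\log n}$ | $1/k$ |
| nondecreasing, average slope at least $\gamma>0$ | $1/(k\log n)$ | $1/k^2$ |

Thus additional unlabeled data helps only logarithmically, and eventually stops improving the rate. The remaining error is nevertheless small. Averaging $k$ predictions leaves noise of order $k^{-1/2}$, while the risks can be determined to order $k^{-2}$ in the second row.

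The main difficulty is that the predictors differ. If all had the same mean prediction, their products would reveal its first $k$ moments. Here there are $k$ unknown functions, and products of distinct predictors reveal only polynomials of degree at most one in each function. We show that monotonicity allows the predictors to be paired so that such polynomials still approximate thresholds at the optimal resolution.

Section 2 states the results and defines the estimator. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 gives an explicit estimator for a special case. Related work is discussed in Section 7.

## 2. Risk Estimation with Arbitrary Noise Operators

The response $y\in[0,1]$ has a known distribution $p$. A *model* is a list of Markov kernels $T_1,\dots,T_k$ from $[0,1]$ to $[0,1]$. Given $y$, the predictions $\hat y_j\sim T_j(\cdot\mid y)$ are independent. We observe $n$ iid copies of $\hat y=(\hat y_1,\dots,\hat y_k)$. Write

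$$m_j(y)=\mathsf E(\hat y_j\mid y),\qquad m=(m_1,\dots,m_k),\qquad s(y)=\sum_{j=1}^k m_j(y).$$

The risks are

$$R_j=\mathsf E\,\hat y_j^2-2\,\mathsf E\{y\,m_j(y)\}+\mathsf E\,y^2. \tag{1}$$

For $0\le\gamma\le1$, let $\mathcal M_\gamma$ be the class of models in which every $m_j$ is nondecreasing and

$$s(y)-s(y')\ge\gamma k\,(y-y')\qquad\text{for all }0\le y'<y\le1 .$$

The class $\mathcal M_0$ requires only monotonicity. For $\gamma>0$ the slope condition is a weak learner assumption on the ensemble as a whole, and individual predictors may still be uninformative.

As in Donmez et al. (2010), we measure the error by

$$\operatorname{mae}(\hat R,R)=\frac1k\sum_{j=1}^k|\hat R_j-R_j|.$$

Throughout, $\varepsilon=(k\min(k,\log n))^{-1/2}$ and $I(\cdot)$ is the indicator function. The symbols $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

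### 2.1 Main Results

**Proposition 1** *Let $k\ge1$ and $n\ge\max(3,k^6)$, and let $p$ be any distribution on $[0,1]$. The estimator of Section 2.2, which does not use $\gamma$, has the following properties.*

*(a) For every model in $\mathcal M_0$,*

$$\mathsf E\operatorname{mae}(\hat R,R)\le C\varepsilon,\qquad \mathsf E\,\frac1k\sum_{j}\int|\hat m_j-m_j|\,dp\le C\varepsilon .$$

*(b) For every model in $\mathcal M_\gamma$ with $\gamma>0$, $\ \mathsf E\operatorname{mae}(\hat R,R)\le C\varepsilon^2/\gamma$.*

**Proposition 2** *Let $k\ge1$ and $n\ge\max(3,k^6)$, and let $\hat R$ be any estimator.*

*(a) If $p$ has no atoms, then $\sup_{\mathcal M_0}\mathsf E\operatorname{mae}(\hat R,R)\ge c_p\,\varepsilon$.*

*(b) If $p$ has a density between $1/\Gamma$ and $\Gamma$ on $[0,1]$, and $0<\gamma<1/\Gamma$, then $\sup_{\mathcal M_\gamma}\mathsf E\operatorname{mae}(\hat R,R)\ge c_{\gamma,\Gamma}\,\varepsilon^2$.*

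*The constants are positive and depend only on their subscripts.*

The proofs also measure the failure of identifiability.

**Corollary 3** *If two models in $\mathcal M_0$ give the same distribution of $\hat y$, their risk vectors are within $C/k$ in mae. If one of them belongs to $\mathcal M_\gamma$ with $\gamma>0$, they are within $C/(\gamma k^2)$. Under the conditions of Proposition 2(a) and 2(b) respectively, the orders $1/k$ and $1/k^2$ are attained for every $k$.*

**Proof** For the upper bounds, apply Proposition 6 below with $r=1$ and $\delta=0$. For the lower bounds, take $D=k+1$ in the constructions of Section 5. ■

### 2.2 The Estimator

A *$j$-pairing* is a collection $\mathcal P$ of disjoint pairs from $\{1,\dots,k\}\setminus\{j\}$ that leaves at most one index of this set unpaired. For a constant $A\ge1$, a bandwidth $\omega>0$ and $z\in\mathbb R^k$, define

$$\boxed{\begin{aligned}
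G_\xi(z)&=\prod_{\{a,b\}\in\mathcal P}\bigl(1+\mathrm i\xi(z_a+z_b)-24A\,\xi^2z_az_b\bigr),\\
\chi(u)&=\exp\bigl(1-(1-u^2)^{-10}\bigr),\\
\Psi_{\mathcal P,\omega}(z)&=\frac12+\frac1\pi\int_0^\omega\chi(\xi/\omega)\,\operatorname{Im}G_\xi(z)\,\frac{d\xi}{\xi}.
\end{aligned}}\tag{2}$$

The product $G_\xi(z)$ substitutes for $\exp(\mathrm i\xi\sum_a z_a)$, and $\Psi$ substitutes for $I(\sum_a z_a>0)$. The polynomial $\Psi$ is affine in each coordinate and does not involve $z_j$. Conditional independence therefore gives, for any fixed vector $z^0$,

$$\mathsf E\{\Psi(\hat y-z^0)\mid y\}=\Psi(m(y)-z^0),\qquad \mathsf E\{\hat y_j\Psi(\hat y-z^0)\mid y\}=m_j(y)\Psi(m(y)-z^0). \tag{3}$$

Take $A=10240$, and let $\kappa\in(0,1]$ be a small absolute constant, fixed after Lemma 5. For $1\le r\le\sqrt k$, let $\mathcal F_r$ be the finite family of functions

$$\hat y_j,\qquad \hat y_j^2,\qquad \Psi_{\mathcal P,\kappa/N}(\hat y-z^0),\qquad \hat y_j\Psi_{\mathcal P,\kappa/N}(\hat y-z^0).$$

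Here $j$ is any index, $\mathcal P$ is any $j$-pairing, $z^0\in\{0,1/k,\dots,1\}^k$, and $N$ is an integer in $[r,3k]$. Note that $\log|\mathcal F_r|\le Ck\log(2k)$.

Set $r=k\varepsilon$, which lies in $[1,\sqrt k]$. Choose a model in $\mathcal M_0$ that minimizes, to within $1/n$,

$$\max_{\phi\in\mathcal F_r}\Bigl|\mathsf E_{\rm model}\,\phi(\hat y)-\frac1n\sum_{i=1}^n\phi(\hat y^{(i)})\Bigr|. \tag{4}$$

The estimates $\hat R_j$ and $\hat m_j$ are the risks and mean predictions of this model. The choice can be made measurably by searching a countable set of models whose expectation vectors are dense.

## 3. Polynomial Thresholds along Monotone Paths

The obvious substitute for the exponential is $\prod_a(1+\mathrm i\xi z_a)$, but its modulus grows roughly like $\exp(\xi^2\|z\|_2^2/2)$. The cross terms in (2) offset this growth when paired coordinates have similar sizes. We first show that a single pairing does this well enough along several monotone paths at once.

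A *chain* is a continuous path in $[0,1]^k$, defined on a compact interval, that starts at $0$ and is nondecreasing in every coordinate. Put $\beta=10/11$.

**Lemma 4** *For any four chains and any $j$, there is a $j$-pairing $\mathcal P$ such that every point $v$ on the chains satisfies*

$$\|v\|_2^2\le A\Bigl(\sum_{\{a,b\}\in\mathcal P}v_av_b+\|v\|_1^\beta+1\Bigr) \tag{5}$$

*with $A=10240$.*

**Proof** For each chain and integer $q\ge1$, let $v^{(q)}$ be its first point with squared Euclidean norm $1024^q$. If there is no such point, use its endpoint. Define the level of coordinate $a$ by

$$\lambda_a(q)=\max\bigl(0,\lceil\log_2(2^qv_a^{(q)})\rceil\bigr)\in\{0,\dots,q\},$$

with level zero when $v_a^{(q)}=0$. Levels are nondecreasing in $q$. Hence $(\lambda_a(1),\dots,\lambda_a(q))$ takes at most $\binom{2q}{q}\le4^q$ values.

Assign to each index $a\ne j$ the word whose $q$th letter lists its four levels at stage $q$. Sort the indices lexicographically by these words, and pair the first with the second, the third with the fourth, and so on. Indices that share their first $q$ letters form at most $256^q$ consecutive blocks. Fewer than $256^q$ pairs therefore straddle two blocks.

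Let $v=v^{(q)}$ have squared norm $1024^q$. We bound this norm in three parts.

- Straddling pairs and the at most two unpaired indices contribute at most $2\cdot256^q\le1024^q/2$.
- Coordinates of level zero contribute at most $2^{-q}\|v\|_1$.
- In every remaining pair the two coordinates are within a factor of two, so $v_a^2+v_b^2\le\frac52v_av_b$.

Consequently

$$1024^q\le2^{1-q}\|v\|_1+5\sum_{\mathcal P}v_av_b .$$

Either $1024^q\le10\sum_{\mathcal P}v_av_b$, or $2048^q\le4\|v\|_1$. In the second case $1024^q\le4\|v\|_1^\beta$.

A point of the chain with squared norm in $[1024^q,1024^{q+1})$ dominates $v^{(q)}$ coordinatewise, so it satisfies (5). Points with squared norm below $1024$ satisfy (5) trivially. ■

**Lemma 5** *For every $A\ge1$ there are $\omega_0,C>0$, depending only on $A$, such that the following holds for every $j$-pairing $\mathcal P$ and $0<\omega\le\omega_0$. Write $\Psi=\Psi_{\mathcal P,\omega}$ and let $z\in[-1,1]^k$.*

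*(a) $|\Psi(z)|\le C\log(2k)\exp(Ck\omega^2)$.*

*(b) Suppose that $z=\sigma v+e$, where $\sigma\in\{-1,1\}$, the vector $v\in[0,1]^k$ satisfies (5), $|\sum_ae_a|\le1$, and $\omega\|e\|_2\le1$. Then*

$$|\Psi(z)-I(\sigma=1)|\le C(1+\omega\|v\|_1)^{-20}.$$

**Proof** Take $\omega_0\le1/(24A)$, and let $\xi$ be complex with $|\xi|\le\omega$. Each factor of $G_\xi$ has the form $1+u$ with $|u|\le\frac32|\xi|(|z_a|+|z_b|)$. Put

$$S=\sum_{\mathcal P}(z_a+z_b),\qquad \Pi=\sum_{\mathcal P}z_az_b .$$

Since $\log|1+u|\le\operatorname{Re}u+|u|^2/2$,

$$\log|G_\xi(z)|\le-S\operatorname{Im}\xi-24A\,\Pi\operatorname{Re}(\xi^2)+3|\xi|^2\|z\|_2^2. \tag{6}$$

For real $\xi$, each factor has modulus at most $\exp(C\xi^2)$ and is within $3|\xi|$ of one. Telescoping gives $|\operatorname{Im}G_\xi(z)|\le\min(1,2k|\xi|)\exp(Ck\xi^2)$. Integration proves (a).

For (b), the identity $\Psi(-z)=1-\Psi(z)$ lets us assume that $\sigma=1$. Write $x=\|v\|_1$. Then $S\ge x-3$ and $\|v\|_2^2\le x$. By Cauchy–Schwarz,

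$$\sum_{\mathcal P}v_av_b\le\Pi+\|v\|_2\|e\|_2+\tfrac12\|e\|_2^2 .$$

Insert this in (5) and use $A\|v\|_2\|e\|_2\le\frac12\|v\|_2^2+\frac12A^2\|e\|_2^2$. We obtain

$$\|z\|_2^2\le2\|v\|_2^2+2\|e\|_2^2\le4A\,\Pi+C(\|e\|_2^2+x^\beta+1). \tag{7}$$

Let $\operatorname{Im}\xi\ge0$. We bound the last two terms of (6) in two cases.

If $\operatorname{Re}(\xi^2)\ge|\xi|^2/2$, their sum is at most $\operatorname{Re}(\xi^2)(6\|z\|_2^2-24A\Pi)$. By (7), this is at most $C+C\omega^2x^\beta$.

Otherwise $|\xi|\le2\operatorname{Im}\xi$. As $|\Pi|\le\|z\|_2^2/2$, their sum is at most $C|\xi|^2(x+\|e\|_2^2)\le C\omega x\operatorname{Im}\xi+C$.

For small $\omega_0$, both cases give

$$|G_\xi(z)|\le C\exp\bigl(-\tfrac12x\operatorname{Im}\xi+C\omega^2x^\beta\bigr). \tag{8}$$

Because $G_{-\xi}=\overline{G_\xi}$ for real $\xi$, we may write

$$\Psi(z)=\frac12+\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{-1}^1\chi(\zeta)G_{\omega\zeta}(z)\frac{d\zeta}\zeta .$$

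Consider the path $\zeta(\tau)=\tau+\mathrm i(1-|\tau|)/100$ for $-1\le\tau\le1$. In the triangle below it, $|\arg(1-\zeta^2)|\le1/100$, and so $\operatorname{Re}(1-\zeta^2)^{-10}\ge\frac12|1-\zeta^2|^{-10}$. Thus $\chi$ is analytic there and tends to zero at the vertices $\pm1$. Moving the integral to this path picks up half the residue at zero:

$$\Psi(z)-1=\frac1{2\pi\mathrm i}\int_{\zeta(\cdot)}\chi(\zeta)G_{\omega\zeta}(z)\frac{d\zeta}\zeta .$$

On the path, $c\le|\zeta|\le1$. By (8), the modulus of the integrand is at most

$$C\exp\Bigl(-c(1-|\tau|)^{-10}-\frac{\omega x(1-|\tau|)}{200}+C\omega^2x^\beta\Bigr)\le C\exp\bigl(-c(\omega x)^\beta+C\omega^2x^\beta\bigr).$$

Finally, $\omega^2x^\beta\le\omega_0(\omega x)^\beta$. For small $\omega_0$ the bound is therefore $C\exp(-c(\omega x)^\beta)$, which implies (b). ■

We now fix $\kappa\le\omega_0$ so that $C\kappa^2\le1/100$ for the constant in Lemma 5(a). When $r=k\varepsilon$ we have $k/r^2\le\log n$. Every function in $\mathcal F_r$ is then bounded by $C\log(2k)\,n^{1/100}$.

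## 4. Accuracy of the Estimator

The upper bounds follow from a deterministic comparison of two models. Quantities belonging to the second model carry a tilde.

**Proposition 6** *Let $1\le r\le\sqrt k$. Suppose that two models in $\mathcal M_0$ have the same marginal $p$, and that their expectations of every function in $\mathcal F_r$ differ by at most $\delta$. Then*

$$\int\|m-\tilde m\|_1\,dp+\sum_j|R_j-\tilde R_j|\le C(r+k^2\delta). \tag{9}$$

*If the first model belongs to $\mathcal M_\gamma$ with $\gamma>0$, then also*

$$\sum_j|R_j-\tilde R_j|\le\frac{C(r^2+k^3\delta)}{\gamma k}. \tag{10}$$

**Proof (of Proposition 1)** Compare the true model with the fitted one. We may take $\delta$ to be $1/n$ plus twice the value of (4) at the true model. Hoeffding's maximal inequality gives

$$\mathsf E\,\delta\le C\log(2k)\,n^{1/100}\sqrt{k\log(2k)/n}\le\frac{C}{k^2\log n},$$

where the last step uses $k\le n^{1/6}$. Since $r^2\ge k/\log n$ and $r\ge1$, we have $k^3\mathsf E\delta\le Cr^2$ and $k^2\mathsf E\delta\le Cr$. Take expectations in (9) and (10), divide by $k$, and recall that $r=k\varepsilon$. ■

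The rest of this section proves Proposition 6.

### 4.1 Comparing Two Monotone Curves

The points $m(y)$ are totally ordered coordinatewise. Add the vectors $(0,\dots,0)$ and $(1,\dots,1)$, take the closure, and fill the gaps with segments. This gives a coordinatewise nondecreasing curve $g:[0,k]\to[0,1]^k$ with

$$\sum_jg_j(t)=t,\qquad\|g(x)-g(t)\|_1=|x-t|,\qquad m(y)=g(s(y)).$$

Let $\mu$ be the distribution of $s(y)$ and $F$ its distribution function. Define $\tilde g,\tilde\mu,\tilde F$ in the same way, and put $\nu=\mu+\tilde\mu$.

The distance between the curves is $d(t)=\|g(t)-\tilde g(t)\|_1$, extended by zero outside $[0,k]$. This function is 2-Lipschitz. Define

$$\rho(t)=r+\sqrt{d(t)},\qquad K_t(x)=\bigl(1+|x-t|/\rho(t)\bigr)^{-20}.$$

**Lemma 7** *For all $t\in\mathbb R$, all $j$ and all $\alpha\in[0,1]$,*

$$|F(t)-\tilde F(t)|\le C\int K_t\,d\nu+\delta, \tag{11}$$

$$\Bigl|\int_{x>t}(g_j-\alpha)\,d\mu-\int_{x>t}(\tilde g_j-\alpha)\,d\tilde\mu\Bigr|\le C\int K_t|g_j-\alpha|\,d\mu+C\int K_t|\tilde g_j-\alpha|\,d\tilde\mu+2\delta. \tag{12}$$

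**Proof** For $t\notin[0,k]$ the claims are immediate, since $\hat y_j\in\mathcal F_r$. For $t\in[0,k]$, follow each curve in both directions from $t$ and take the absolute values of its coordinate increments. This gives four chains, to which we apply Lemma 4.

Let $z^0$ be $g(t)$ rounded down to multiples of $1/k$, and let $N=\lceil\rho(t)\rceil\in[r,3k]$. The vectors $e=g(t)-z^0$ and $e=\tilde g(t)-z^0$ both satisfy $|\sum_ae_a|\le1$ and $\|e\|_2\le1+\sqrt{d(t)}\le N$. Lemma 5(b) with $\omega=\kappa/N$ therefore gives

$$|\Psi(g(x)-z^0)-I(x>t)|\le CK_t(x),$$

and the same bound holds with $\tilde g$ in place of $g$. Now use (3) to compare the expectations of $\Psi(\hat y-z^0)$ and $(\hat y_j-\alpha)\Psi(\hat y-z^0)$ under the two models. ■

The resolution $\rho(t)$ deteriorates where the curves are far apart. The next lemma shows that little mass lies near such points. Put

$$V(t)=\int\bigl(1+|x-t|/r\bigr)^{-3}d\nu(x)+k\delta .$$

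**Lemma 8** *For every $t_0\in[0,k]$,*

$$\int\bigl(r+d(t_0)+|x-t_0|\bigr)K_{t_0}(x)\,d\nu(x)\le CrV(t_0).$$

*In particular, $|F(t_0)-\tilde F(t_0)|\le CV(t_0)$.*

**Proof** Write $d=d(t_0)$ and $\rho_0=\rho(t_0)$. If $d\le r$, then $\rho_0\le2r$ and the first claim is immediate. Assume that $d>r$.

For a constant $L\ge4$, let

$$\ell(t)=L\rho_0+|t-t_0|,\qquad w(t)=\bigl(L\rho_0/\ell(t)\bigr)^8 .$$

We have $\rho\ge1$ and $|\rho(t)-\rho(x)|\le\sqrt{2|t-x|}$. It follows that $\rho(t)\le2\ell(t)/\sqrt L\le\ell(t)$. Also $|w'|=8w/\ell$ away from $t_0$, and $w(t)\le w(x)(1+|x-t|/\rho(t))^8$. Hence

$$\int|w'(t)|K_t(x)\,dt\le\frac{16\,w(x)}{\sqrt L}\int\Bigl(1+\frac{|x-t|}{\rho(t)}\Bigr)^{-12}\frac{dt}{\rho(t)}\le\frac{Cw(x)}{\sqrt L}. \tag{13}$$

To verify the last step, split the integral at $|t-x|=\rho(x)^2/8$. On the inner region, $\rho(t)/\rho(x)\in[1/2,3/2]$. On the outer region, $\rho(t)\le5\sqrt{|t-x|}$, so the integrand is at most $(1+\sqrt{|t-x|}/5)^{-12}$. Both parts are bounded by absolute constants.

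We have $w(x)=\int_{-\infty}^xw'(t)\,dt$ and $\int|w'|=2$. Integrate (12) against $|w'(t)|$ and use (13). For a sufficiently large absolute constant $L$, this gives

$$\Bigl|\int w(g_j-\alpha)\,d\mu-\int w(\tilde g_j-\alpha)\,d\tilde\mu\Bigr|\le\frac12\int w|g_j-\alpha|\,d\mu+\frac12\int w|\tilde g_j-\alpha|\,d\tilde\mu+4\delta .$$

Take $\alpha=g_j(t_0)$. The triangle inequality yields

$$|g_j(t_0)-\tilde g_j(t_0)|\int w\,d\tilde\mu\le3\int w|g_j-g_j(t_0)|\,d\mu+3\int w|\tilde g_j-\tilde g_j(t_0)|\,d\tilde\mu+8\delta .$$

Taking $\alpha=\tilde g_j(t_0)$ gives the same bound with $\mu$ on the left. Add the two bounds and sum over $j$:

$$d\int w\,d\nu\le6\int|x-t_0|\,w\,d\nu+16k\delta .$$

The part of the right-hand integral with $|x-t_0|\le d/12$ can be absorbed into the left side. Since $r<d$ and $K_{t_0}\le w$, we conclude that

$$\int(r+d+|x-t_0|)K_{t_0}\,d\nu\le C\int_{|x-t_0|>d/12}|x-t_0|\,w\,d\nu+Ck\delta .$$

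In the last integral, $u=|x-t_0|$ satisfies $r<d<12u$, so $\rho_0\le2\sqrt{12ru}$. Therefore

$$u\,w(x)\le Cu(r/u)^4\le Cr(1+u/r)^{-3}.$$

This proves the first claim. The second follows from (11). ■

### 4.2 From Curves to Risks

**Proof (of Proposition 6)** In this proof, expectations and probabilities refer to $y\sim p$. Put $\Delta(y)=|s(y)-\tilde s(y)|$, and let $U_y$ be the open interval between $s(y)$ and $\tilde s(y)$.

Both functions are nondecreasing, so the events $\{s\le t\}$ and $\{\tilde s\le t\}$ are nested. Their symmetric difference has probability $|F(t)-\tilde F(t)|$. By Lemma 8,

$$P(t\in U_y)\le CV(t),\qquad\text{and so}\qquad\mathsf E\Delta\le C\int_0^kV(t)\,dt\le C(r+k^2\delta). \tag{14}$$

*The mean predictions.* We have $\|m(y)-\tilde m(y)\|_1\le d(s(y))+\Delta(y)$. The function $d$ is 2-Lipschitz, and $K_t\ge2^{-20}$ on $[t-r,t+r]$. Lemma 8 therefore gives

$$\mathsf E\,d(s(y))\le2r+\frac1{2r}\int_0^kd(t)\,\mu([t-r,t+r])\,dt\le2r+C\int_0^kV(t)\,dt .$$

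Together with (14), this bounds the first term of (9). The second term is at most $k\delta+2\,\mathsf E\|m-\tilde m\|_1$ by (1). This proves (9).

*The second moment of $\Delta$.* Define $h(t)=\sup_y\operatorname{dist}(t,\mathbb R\setminus U_y)$. This function is 1-Lipschitz, is at most $k$, and vanishes outside $[0,k]$.

We claim that $h(s(y))\le\Delta(y)$. If $s(y')<s(y)<\tilde s(y')$, then $y'<y$, and so $\tilde s(y')-s(y)\le\Delta(y)$. The case $\tilde s(y')<s(y)<s(y')$ is symmetric. This proves the claim, and in the same way $h(\tilde s(y))\le\Delta(y)$.

Now $\int\operatorname{dist}(t,\mathbb R\setminus U_y)\,dt=\Delta(y)^2/4$. By (14),

$$\mathsf E\Delta^2\le C\int_0^kh(t)V(t)\,dt\le Cr\int(h+r)\,d\nu+Ck^3\delta\le Cr(\mathsf E\Delta+r)+Ck^3\delta .$$

Since $\mathsf E\Delta\le(\mathsf E\Delta^2)^{1/2}$, it follows that

$$\mathsf E\Delta^2\le C(r^2+k^3\delta). \tag{15}$$

*The risks in $\mathcal M_\gamma$.* Define $W_j(y_0)=\mathsf E\{(m_j(y)-\tilde m_j(y))I(y>y_0)\}$. By (1),

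$$\sum_j|R_j-\tilde R_j|\le k\delta+2\int_0^1\sum_j|W_j(y_0)|\,dy_0. \tag{16}$$

Fix $y_0$, and put $t=s(y_0)$ and $\alpha_j=g_j(t)$. The indicators $I(y>y_0)$ and $I(s(y)>t)$ differ only where $s(y)=t$, and there $m_j(y)=\alpha_j$. Hence

$$W_j(y_0)=\Bigl[\int_{x>t}(g_j-\alpha_j)\,d\mu-\int_{x>t}(\tilde g_j-\alpha_j)\,d\tilde\mu\Bigr]+\mathsf E\bigl\{(\tilde m_j-\alpha_j)\bigl(I(\tilde s>t)-I(y>y_0)\bigr)\bigr\}.$$

We have $\sum_j|g_j(x)-\alpha_j|=|x-t|$ and $\sum_j|\tilde g_j(x)-\alpha_j|\le|x-t|+d(t)$. By (12) and Lemma 8, the absolute values of the bracketed terms sum to at most $CrV(t)$.

Let $B$ be the event that $I(\tilde s>t)\ne I(y>y_0)$. The absolute values of the remaining terms sum to at most

$$d(t)P(B)+\mathsf E\{|\tilde s(y)-t|\,I(B)\}.$$

By (11),

$$P(B)\le|F(t)-\tilde F(t)|+\mu(\{t\})\le C\int K_t\,d\nu+\delta,$$

so Lemma 8 gives $d(t)P(B)\le CrV(t)$. On $B$, the point $t=s(y_0)$ lies weakly between $s(y)$ and $\tilde s(y)$. Thus $|\tilde s(y)-t|\le\Delta(y)$ there, and the slope condition gives $|y-y_0|\le\Delta(y)/(\gamma k)$. Integrating over $y_0$, we obtain

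$$\int_0^1\sum_j|W_j(y_0)|\,dy_0\le Cr\int_0^1V(s(y_0))\,dy_0+\frac{2\,\mathsf E\Delta^2}{\gamma k}.$$

The image of Lebesgue measure under $s$ has density at most $1/(\gamma k)$. The integral of $V(s(y_0))$ is therefore at most $Cr/(\gamma k)+k\delta$. Combining this with (15) and (16) proves (10). ■

## 5. Lower Bounds

It suffices to use identical predictors with $\hat y_j\mid y\sim\operatorname{Bernoulli}(\theta)$, where $\theta$ is a nondecreasing function of $y$. Let $p$ be atomless, with distribution function $F_p$ and quantile function $Q$.

In this section $F$ denotes the distribution function of $\theta$. Any $F$ on $[0,1]$ can be realized by taking $\theta=F^{-1}(F_p(y))$. With $\Phi(\alpha)=\int_\alpha^1Q(u)\,du$, the common risk of the predictors is

$$R(F)=\int_0^1(1-F(\theta))\,d\theta-2\int_0^1\Phi(F(\theta))\,d\theta+\mathsf E y^2 .$$

Whenever $F+H$ and $F-H$ are distribution functions, it follows that

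$$R(F+H)+R(F-H)-2R(F)=2\int_0^1\!\!\int_0^{|H(\theta)|}\bigl(Q(F(\theta)+u)-Q(F(\theta)-u)\bigr)\,du\,d\theta. \tag{17}$$

One of the two perturbations thus changes the risk by at least half the right side of (17). We choose $H$ to oscillate too quickly to be detected. Parametrize $\theta=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$.

**Lemma 9** *Suppose that $dH/d\varphi=\sum_{q\ge D}a_q\cos(q\varphi)$ is a finite sum. The distributions of $\hat y$ under $F$ and $F\pm H$ have total variation distance at most $\pi e^{-D^2/(2k)}\sum_q|a_q|$. They coincide if $D>k$.*

**Proof** The conditional probability, given $\theta$, of an event in $\{0,1\}^k$ is an even trigonometric polynomial $b(\varphi)$ of degree at most $k$. This proves the second claim. For real $\tau$,

$$|b(\varphi+\mathrm i\tau)|\le\Bigl(\bigl|\sin\tfrac{\varphi+\mathrm i\tau}2\bigr|^2+\bigl|\cos\tfrac{\varphi+\mathrm i\tau}2\bigr|^2\Bigr)^k=\cosh^k\tau\le e^{k\tau^2/2}.$$

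Shifting the Fourier integral by $\tau=q/k$ gives $|\int_0^\pi b(\varphi)\cos(q\varphi)\,d\varphi|\le\pi e^{-q^2/(2k)}$. Summing over $q$ proves the first claim. ■

**Proof (of Proposition 2)** Let

$$D=\min\bigl(k+1,\lceil C_0\sqrt{k\log n}\,\rceil\bigr),$$

where $C_0$ is a large absolute constant. Then $D\le C/\varepsilon$. Both constructions below satisfy Lemma 9 with $\sum_q|a_q|\le CD\le Cn$. For large $C_0$, the distributions of the whole sample under $F$ and $F\pm H$ are therefore within $1/2$ in total variation.

We use Le Cam's two-point argument. If two such models have risk vectors at mae distance $\Lambda$, every estimator has expected mae at least $\Lambda/4$ under one of them. This follows by integrating the triangle inequality against the minimum of the two sample distributions. It remains to bound (17) from below.

(a) Let

$$J(\varphi)=\frac{\sin^2(D\varphi/2)}{D\sin^2(\varphi/2)}$$

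be the Fejér kernel, a nonnegative trigonometric polynomial of degree $D-1$ with mean one. Define $F$ and $H$, both vanishing at zero, by

$$\frac{dF}{d\varphi}=\frac{J(\varphi-\pi/2)+J(\varphi+\pi/2)}{2\pi},\qquad\frac{dH}{d\varphi}=\cos(4D\varphi)\,\frac{dF}{d\varphi}.$$

The second expression is a cosine sum with bounded coefficients and frequencies between $3D$ and $5D$. It integrates to zero and is bounded in absolute value by the first. Hence $F\pm H$ are distribution functions.

On the interval $|\varphi-\pi/2|\le1/(4D)$ we have $dH/d\varphi\ge cD$ and $d\theta/d\varphi\ge c$. It follows that $|H|\ge c$ on a set of values of $\theta$ of measure at least $c/D$.

Since $F_p$ is uniformly continuous, $Q(\alpha+u)-Q(\alpha-u)$ is bounded away from zero, uniformly in $\alpha$, whenever $u$ is bounded away from zero. Thus (17) is at least $c_p/D$, which proves (a).

(b) Put $\eta=(1-\gamma\Gamma)/4$, and take

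$$F(\theta)=\theta,\qquad H=\frac{\eta\,\sin^2\varphi\,\sin((D+2)\varphi)}{D+2}.$$

Then $dH/d\varphi$ is a cosine sum with bounded coefficients and frequencies $D$, $D+2$ and $D+4$. The function $H$ vanishes at both endpoints. Since $d\theta/d\varphi=\frac12\sin\varphi$, we have $|dH/d\theta|\le4\eta<1$.

Hence $F\pm H$ are distribution functions. The mean predictions in all three models have slope at least $1/(\Gamma(1+4\eta))\ge\gamma$, so these models belong to $\mathcal M_\gamma$.

The upper bound on the density of $p$ gives $Q(\alpha+u)-Q(\alpha-u)\ge2u/\Gamma$. Therefore (17) is at least

$$\frac2\Gamma\int_0^1H^2\,d\theta\ge\frac{c\,\eta^2}{\Gamma D^2},$$

which proves (b). ■

In construction (b) the mean predictions differ in $L_1(p)$ by $\int|H|\,d\theta\ge c\eta/D$. Under the conditions of Proposition 2(b), the optimal rate for the mean predictions thus remains $\varepsilon$, while the optimal rate for the risks is $\varepsilon^2$.

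Proposition 2 also holds if the noise operators are required to be injective on densities with respect to $p$. To see this, let each predictor independently output $y$ itself with probability $1/(8nk)$, and otherwise behave as above. The operators become injective and the models stay in their class. The risks are multiplied by $1-1/(8nk)$, and the total variation distance between the samples is at most $3/4$.

## 6. An Explicit Estimator

The minimization (4) is not designed for computation. It can be avoided when the marginal is uniform and all predictors have comparable slopes. In that case any pairing works, and a second example can serve as the reference point.

**Proposition 10** *Let $p$ be uniform on $[0,1]$, let $0<\gamma<1$, and let $n\ge\max(3,k^6)$. Suppose that all difference quotients of every $m_j$ lie in $[\gamma,1/\gamma]$. Define $\Psi_j$ by (2), using any $j$-pairing, $A=2/\gamma^2$, and $\omega=\kappa_\gamma/(k\varepsilon)$ for a sufficiently small $\kappa_\gamma>0$. Let $\hat R_j$ be the average of*

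$$\tfrac13+\hat y_j^2-\hat y_j-(\hat y_j-\hat y'_j)\,\Psi_j(\hat y-\hat y')$$

*over $\lfloor n/2\rfloor$ disjoint pairs $(\hat y,\hat y')$ of observations. Then $\mathsf E|\hat R_j-R_j|\le C_\gamma\varepsilon^2$ for every $j$. This order is minimax optimal under these assumptions.*

**Proof** For independent uniform $y$ and $y'$,

$$2\,\mathsf E\{y\,m_j(y)\}=\mathsf E\,m_j(y)+\mathsf E\{(m_j(y)-m_j(y'))I(y>y')\}.$$

Let $v$ be the vector with coordinates $|m_a(y)-m_a(y')|$. These coordinates are within a factor $\gamma^{-2}$ of each other, so $v$ satisfies (5) with the stated $A$. By conditional independence and Lemma 5(b) with $e=0$, the absolute bias is at most

$$C_\gamma\,\mathsf E\bigl\{|y-y'|\,(1+\omega\gamma k|y-y'|)^{-20}\bigr\}\le C_\gamma\varepsilon^2 .$$

For small $\kappa_\gamma$, Lemma 5(a) bounds the standard deviation by

$$C_\gamma\log(2k)\,n^{-49/100}\le C_\gamma k^{-2}\le C_\gamma\varepsilon^2 .$$

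Optimality follows from the construction for Proposition 2(b) with $\Gamma=1$. Its slopes lie between $1/(1+4\eta)\ge\gamma$ and $1/(1-4\eta)=1/\gamma$. ■

## 7. Discussion

For bounded, conditionally independent predictors with nondecreasing means, the consistency that Donmez et al. (2010) obtained in a parametric regression model does not persist. A known marginal still determines the risks approximately, and Propositions 1 and 2 give the order of the best possible approximation.

Most later work on unsupervised risk estimation concerns finitely many classes, in the tradition of Dawid and Skene (1979). Examples are Zhang et al. (2014) and Steinhardt and Liang (2016). For regression, Dror et al. (2017) use covariances under an independent error assumption, and obtain a root-$n$ guarantee when a further scalar parameter is known. Hu and Schennach (2008) identify continuous latent variable models under injectivity and normalization conditions. The last remark of Section 5 shows that injectivity alone does not improve the uniform rates. Rigollet and Weed (2019) recover one monotone function from uncoupled data when the additive noise has a known distribution.

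With binary predictions, $\mathcal M_0$ is the monotone item response model of Mokken (1971). Douglas (2001) proved that its curves become identifiable as the number of items grows, under regularity conditions on the curves. Proposition 6 needs only monotonicity, and gives the rate $1/k$ in average $L_1$ distance. This rate is sharp for atomless marginals.

The closest quantitative results are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate the mixing distribution of a binomial mixture in Wasserstein distance, at the optimal rates $1/k$ and $1/\sqrt{k\log n}$. The second rate is likewise proved for $n$ at least a power of $k$. Their setting corresponds to identical Bernoulli predictors, so the rate $\varepsilon$ for the mean prediction in that case is theirs. Proposition 1(a) shows that allowing $k$ different unknown monotone curves costs only a constant factor. To our knowledge, this extension and the matching bounds for the risks are new.

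Several tools are classical. Polynomial approximation and moment matching for functionals were developed by Lepski et al. (1999) and Cai and Low (2011). Products $\prod_a(1+\mathrm i\xi z_a)$ replace exponentials in the central limit theorem of McLeish (1974). The criterion (4) is a minimum distance method in the spirit of Yatracos (1985). The ingredients specific to the present problem are the pairing in Lemma 4, the cross terms in (2), and the comparison of two unknown curves in Lemma 8.

We have not determined the rates for $n<k^6$ or for unbounded responses, and we have not optimized the constants. It also remains open whether a polynomial time estimator attains the bounds of Proposition 1 over all of $\mathcal M_0$.
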